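\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\real}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\mt}{\mathrm T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Entrywise Performance Bounds for Joint Sparse Recovery with Structured Dictionary Mismatches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint sparse recovery estimates a sparse signal together with the mismatch of each dictionary column. Under the joint restricted isometry property, its total error for $K$ targets is known to be of order $\sqrt K\lambda$, where $\lambda$ is the regularization parameter. This leaves open the possibility that the whole error falls on one target. In this paper we show that it typically does not. If the targets have independent uniform phases and the noise is Gaussian, each target has root mean square error $O(\lambda)$, and the largest error is $O(\lambda\sqrt{\log K\log\log K})$. The matrix, the support and the magnitudes are arbitrary and fixed, and no coherence condition is used. With suitable tuning the result holds on the whole range $\sigma_{2K}<1/\sqrt2$ of isometry constants, and it extends to compressible signals. When only the signs are random, we obtain the order $K^{1/4}\lambda$, up to logarithms, for the original method, and the optimal order $\lambda\sqrt{\log K}$ for a convex variant. Examples show that the randomness and the factor $\sqrt{\log K}$ are both needed.
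\end{abstract}

\begin{IEEEkeywords}
compressed sensing, structured dictionary mismatch, group LASSO, restricted isometry property, entrywise error, off-grid targets
\end{IEEEkeywords}

\section{Introduction}
Compressed sensing recovers a sparse vector from few linear measurements, provided that the dictionary is known. In radar and array processing the dictionary is built on a grid, while the targets lie between the grid points. A first-order correction leads to the model \cite{YZX,TYN}
\begin{equation}\label{eq:model}
\bs y=(\bs A+\bs B\,\mathrm{diag}(\bs\beta))\bs s+\bs w,
\end{equation}
where the $M\times N$ matrices $\bs A$ and $\bs B$ are known, $\bs s$ holds the amplitudes, $\bs\beta$ holds the unknown mismatches, and $\bs w$ is noise.

Tan, Yang and Nehorai \cite{TYN} form the blocks $\bs x_i=(s_i,p_i)$ with $p_i=\beta_is_i$, write \eqref{eq:model} as $\bs y=\bs\Phi\bs x+\bs w$, and take as $\hat{\bs x}$ a solution of the group LASSO
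\begin{equation}
\mathrm{(JS)}\qquad \min_{\bs v}\ \tfrac12\|\bs\Phi\bs v-\bs y\|_2^2+\lambda\|\bs v\|_{2,1}.
\end{equation}
Their main theorem assumes a joint restricted isometry constant $\sigma_{2K}<0.1907$ and $\|\bs\Phi^\mt\bs w\|_{\infty,1}\le\lambda/2$. It concludes that
\begin{equation}\label{eq:old}
\|\hat{\bs x}-\bs x\|_2\le C_0\sqrt K\lambda+C_1\frac{\|\bs x-(\bs x)_K\|_{2,1}}{\sqrt K},
\end{equation}
with $C_0$ and $C_1$ depending on $\sigma_{2K}$.

The isometry condition in bounds of this type is now well understood. The sharp threshold for constrained recovery is $1/\sqrt2$, for scalar entries \cite{CZ} and for blocks \cite{LC}. In \cite{RZ}, the LASSO is shown to have $\ell_2$ error $O(\sqrt K\lambda)$ up to the same threshold, once $\lambda$ is a large enough multiple of the noise level. All these results concern the error summed over the targets. To detect a target or to estimate its $\beta_i$, one needs the error in a single block, and for this they give nothing better than $\sqrt K\lambda$.

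Entrywise bounds are available under other hypotheses. Those of \cite{Lou,LPGT} assume coherence of order $1/K$, which takes on the order of $K^2$ measurements. In \cite{CLTZ}, it is shown that this many Gaussian measurements are needed for an entrywise error $O(\|\bs\Phi^\mt\bs w\|_\infty)$ when the signal and the noise may depend on the matrix. The same work attains this error with $O(K\log N)$ measurements in the independent case, by a three-stage estimator that splits the independent rows of the matrix. Random signs and phases have long been used with fixed matrices \cite{Tro,CP,ER,BDC}. The exact recovery and support recovery results there rest on a dual certificate for the true support. For blocks of fixed size they need coherence or isometry constants that tend to zero as $N$ grows, and for support recovery in noise they need all targets to be strong.

In this work, we prove entrywise bounds for (JS) with no assumption on the matrix beyond a constant restricted isometry bound. For random phases and Gaussian noise, both terms of \eqref{eq:old} are divided by $\sqrt K$, up to logarithmic factors and a constant factor in the order of the approximation. Weak targets and false detections are allowed, so the solution has no closed form on the true support. We study it instead as a function of the phases. To our knowledge, such bounds have not been obtained before from the restricted isometry property alone, even for the ordinary LASSO.

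Section \ref{sec:main} sets up the model and states the bounds. Section \ref{sec:doa} applies them to off-grid targets, Section \ref{sec:ex} gives examples on their tightness, and Section \ref{sec:con} concludes. The proofs of the theorems are in the Appendix.

A signal $\bs v$ consists of $N$ blocks $\bs v_i\in\real^d$ with $d\le4$. Real data in \eqref{eq:model} give $d=2$. Complex data give $d=4$ after separating real and imaginary parts, which changes no norm. As in \cite{TYN}, we write $\|\bs v\|_{2,1}=\sum_i\|\bs v_i\|_2$ and $\|\bs v\|_{\infty,1}=\max_i\|\bs v_i\|_2$. The vector $\bs v_\cJ$ keeps the blocks indexed by $\cJ$, and $(\bs v)_K$ keeps the $K\le N$ largest blocks, with ties broken by index. A vector with at most $K$ nonzero blocks is $K$ joint-sparse. We also use
\[
\|\bs v\|_{[K]}=\max_{|\cJ|=K}\|\bs v_\cJ\|_2/\sqrt K\ \le\ \|\bs v\|_{\infty,1}.
\]
For a matrix, $\|\cdot\|$ is the spectral norm. For a random variable, $\|f\|_{L^q}=(\Ex|f|^q)^{1/q}$. The letter $C$ denotes an absolute constant that may change from line to line.

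\section{Entrywise Recovery under Structured Dictionary Mismatches}\label{sec:main}
\subsection{Matrix, Signal and Noise Models}
Our only condition on the matrix is the one used in \cite{TYN}, which is the block RIP of \cite{EM}.

\begin{definition}[J-RIP]
The matrix $\bs\Phi$ satisfies the J-RIP with constant $\sigma_{2K}$ if $\bigl|\|\bs\Phi\bs v\|_2^2-\|\bs v\|_2^2\bigr|\le\sigma_{2K}\|\bs v\|_2^2$ for every $2K$ joint-sparse $\bs v$.
\end{definition}

\begin{definition}[Random phases and signs]
The signal $\bs x$ has \emph{random phases} if
\[
\bs x_i=\bs x_i(t_i)=r_i(\bs m_i\cos2\pi t_i+\bs n_i\sin2\pi t_i),
\]
where the radii $r_i\ge0$ and the orthonormal pairs $\bs m_i,\bs n_i\in\real^d$ are fixed, and the $t_i$ are independent and uniform on $\real/\mathbb Z$. It has \emph{random signs} if $\bs x_i=\chi_i\bar{\bs x}_i$, where $\bar{\bs x}$ is fixed and the $\chi_i$ are independent and uniform on $\{-1,1\}$.
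\end{definition}

For complex data, random phases arise when the arguments of the $s_i$ are independent and uniform, whatever the $|s_i|$ and $\beta_i$ may be. For real data they arise when the pairs $(s_i,p_i)$ have independent uniform directions. Random signs cover real data with arbitrary $|s_i|$ and $\beta_i$.

The noise $\bs w$ is independent of $\bs x$ and is centered Gaussian with covariance at most $\nu^2\bs I$, where $\nu=0$ is allowed. We measure the distance to sparsity by the deterministic quantity
\begin{equation}
\tau=\|\bs x-(\bs x)_K\|_{\infty,1}+\frac{\|\bs x-(\bs x)_K\|_2}{\sqrt K}.
\end{equation}
Given $\lambda>0$ and $0<\theta<1$, the tuning condition is the event
\begin{equation}
\cA=\bigl\{\|\bs\Phi^\mt(\bs y-\bs\Phi(\bs x)_K)\|_{[K]}\le\theta\lambda\bigr\}.
\end{equation}
If $\bs x$ is $K$ joint-sparse, then $\tau=0$, and the hypothesis $\|\bs\Phi^\mt\bs w\|_{\infty,1}\le\lambda/2$ of \cite{TYN} implies $\cA$ with $\theta=1/2$.

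\subsection{Performance Bound for Random Phases}

\begin{theorem}\label{thm:main}
Let $\bs\Phi$ satisfy the J-RIP with
\begin{equation}\label{eq:range}
\sigma=\sigma_{2K}<\frac{1-\theta}{\sqrt{2+2\theta^2}},
\end{equation}
and let $\bs x$ have random phases. Let $0<\varepsilon<1$ and $L=\log(8K/\varepsilon)$. On $\cA$, the solution $\hat{\bs x}$ of (JS) is unique and
\begin{equation}\label{eq:l2}
\|\hat{\bs x}-\bs x\|_2\le\frac{1+\sqrt2\,\theta}{1-\sigma}\sqrt K\lambda+\|\bs x-(\bs x)_K\|_2 .
\end{equation}
Every block $i$ satisfies
\begin{equation}\label{eq:rms}
\bigl(\Ex[1_\cA\|\hat{\bs x}_i-\bs x_i\|_2^2]\bigr)^{1/2}\le\lambda+C(\sigma\lambda+\nu+\tau),
\end{equation}
and with probability at least $\Pb(\cA)-\varepsilon$,
\begin{equation}\label{eq:sup}
\|\hat{\bs x}-\bs x\|_{\infty,1}\le\lambda+C(\nu+\tau)\sqrt L+C\sigma\lambda\sqrt{L\log L}.
\end{equation}
Moreover, $\Pb(\cA)\ge1-\varepsilon$ whenever
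\begin{equation}\label{eq:tune}
\theta\lambda\ge5\nu\sqrt{\log(\mathrm eN/K)}+2\tau+2(\nu+4\tau)\sqrt{\log(1/\varepsilon)/K}.
\end{equation}
\end{theorem}

\noindent\textbf{Remarks:}

\noindent\textbf{1.} The contribution lies in \eqref{eq:rms} and \eqref{eq:sup}. For a sparse signal, \eqref{eq:old} allows an error of order $\sqrt K\lambda$ in each block. The factor $\sqrt K$ becomes a constant in \eqref{eq:rms} and $\sqrt{L\log L}$ in \eqref{eq:sup}. Neither factor depends on $N$ or on the dynamic range of the signal. Inequality \eqref{eq:l2} is a by-product of the proof.

\noindent\textbf{2.} For $\theta=1/2$, condition \eqref{eq:range} reads $\sigma_{2K}<1/\sqrt{10}$, so it covers every matrix allowed in \cite{TYN}. Every $\sigma_{2K}<1/\sqrt2$ is covered by a small enough $\theta$. Thus the entrywise bounds hold throughout the range of $\sigma_{2K}$ in which \cite{CZ,LC,RZ} give $\ell_2$ bounds.

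\noindent\textbf{3.} Let $k=\lfloor K/2\rfloor$. The $(K+1)$th largest block is no larger than any of the $K-k$ blocks before it, so
\[
\tau\le\min\Bigl\{\frac{3\|\bs x-(\bs x)_k\|_2}{\sqrt K},\ \frac{4\|\bs x-(\bs x)_k\|_{2,1}}{K}\Bigr\}.
\]
With $\theta=1/2$, $\varepsilon\ge\mathrm e^{-K}$ and equality in \eqref{eq:tune}, we get with probability at least $1-2\varepsilon$
\[
\|\hat{\bs x}-\bs x\|_{\infty,1}\le C\sqrt{L\log L}\Bigl(\nu\sqrt{\log(\mathrm eN/K)}+\frac{\|\bs x-(\bs x)_k\|_2}{\sqrt K}\Bigr).
\]
This is an $\ell_\infty/\ell_2$ guarantee of the kind known for hashing matrices \cite{CCF}. Unlike \eqref{eq:old}, it requires $\lambda$ to dominate the tail as well as the noise.

\noindent\textbf{4.} Suppose $\tau=0$, $\lambda\ge\nu\sqrt L$ and $\sigma\le(L\log L)^{-1/2}$. Then the right side of \eqref{eq:sup} is $O(\lambda)$, as for an orthonormal dictionary.

\noindent\textbf{5.} The randomness can be moved from the signal to the matrix. For complex data, multiply each column block of $\bs\Phi$ by an independent uniform phase. The penalty is invariant under these phases, so the theorem then applies to every fixed signal.

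\subsection{Performance Bound for Random Signs}
A sign cannot be changed continuously, and the corner of the thresholding operator then obstructs our argument. We therefore also consider a rounded method,
\begin{equation}
\mathrm{(RJS)}\qquad\min_{\bs v}\ \tfrac12\|\bs\Phi\bs v-\bs y\|_2^2+\sum_i\rho(\|\bs v_i\|_2).
\end{equation}
Here $\rho(0)=0$, $\rho'(a)=\lambda+\sqrt{2\lambda a}-a$ for $0\le a\le\lambda/2$, and $\rho'(a)=3\lambda/2$ for larger $a$. The derivative is positive and nondecreasing, so (RJS) is convex. Solving $a+\rho'(a)=\|\bs v\|_2$ shows that the proximal operator on a block is
\begin{equation}\label{eq:prox}
\eta(\bs v)=\phi(\|\bs v\|_2)\frac{\bs v}{\|\bs v\|_2},\qquad
\phi(t)=\begin{cases}0,&t\le\lambda,\\ (t-\lambda)^2/(2\lambda),&\lambda\le t\le2\lambda,\\ t-3\lambda/2,&t\ge2\lambda.\end{cases}
\end{equation}
This is group thresholding averaged over the thresholds in $[\lambda,2\lambda]$, a proximal average in the sense of \cite{BGLW}. It can replace the thresholding step in the first-order algorithm of \cite{TYN}.

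\begin{theorem}\label{thm:sign}
Let $\bs x$ be $K$ joint-sparse with random signs. Let $\sigma=\sigma_{2K}$, $0<\varepsilon<1$, $L=\log(8K/\varepsilon)$ and $L'=\log(16N/\varepsilon)$.

(a) If \eqref{eq:range} holds, then with probability at least $\Pb(\cA)-\varepsilon$ the solution of (JS) is unique and
\[
\|\hat{\bs x}-\bs x\|_{\infty,1}\le\lambda+C\nu\sqrt{L'}+C\sigma\lambda(KL')^{1/4}.
\]

(b) If $\theta=1/2$ and $\sigma\le1/5$, then with probability at least $\Pb(\cA)-\varepsilon$ the solution of (RJS) is unique, $\|\hat{\bs x}-\bs x\|_2\le3\sqrt K\lambda$, and
\[
\|\hat{\bs x}-\bs x\|_{\infty,1}\le\tfrac32\lambda+C(\nu+\sigma\lambda)\sqrt L .
\]
In both cases \eqref{eq:tune} implies $\Pb(\cA)\ge1-\varepsilon$.
\end{theorem}

Both parts cover every matrix allowed in \cite{TYN}. With $d=1$, part (a) is a bound for the ordinary real LASSO.

\section{Detection and Mismatch Estimation for Off-grid Targets}\label{sec:doa}
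In direction-of-arrival estimation, the support of $\bs s$ gives the occupied grid cells and $\beta_i$ gives the offset within a cell. An entrywise bound controls both.

\begin{corollary}
Let $\Delta$ be the right side of one of the bounds on $\|\hat{\bs x}-\bs x\|_{\infty,1}$ above, and suppose that this bound holds. Then $\{i:\|\hat{\bs x}_i\|_2>\Delta\}$ contains no $i$ with $s_i=0$, and it contains every $i$ with $|s_i|>2\Delta$. For the latter, $\hat\beta_i=\hat p_i/\hat s_i$ is well defined and
\[
|\hat\beta_i-\beta_i|\le\frac{2\Delta\sqrt{1+|\beta_i|^2}}{|s_i|}.
\]
\end{corollary}
\noindent\textbf{Proof:} The triangle inequality gives the first claim, and also $|\hat s_i|\ge|s_i|/2$ when $|s_i|>2\Delta$. Now apply the Cauchy--Schwarz inequality to $\hat s_i(\hat\beta_i-\beta_i)=(\hat p_i-p_i)-\beta_i(\hat s_i-s_i)$. $\square$

With \eqref{eq:old}, this reasoning needs $|s_i|$ of order $\sqrt K\lambda$. With \eqref{eq:sup}, the required amplitude grows only logarithmically in $K$, and the other targets may be arbitrarily weak.

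An additional perturbation $\bs w'$ of $\bs y$, such as the Taylor remainder, may depend on $\bs x$ in any way. If $\cA$ holds both with and without it, then \eqref{eq:hu} and Lemma \ref{lem:stab}(a) below show that it increases $\Delta$ by at most $5\|\bs w'\|_2$.

\section{Examples}\label{sec:ex}
The first three examples share one construction and apply to both (JS) and (RJS). Fix $0<\sigma<1$ and $1\le k<K$, and let
\[
\bs G_k=\begin{pmatrix}1&\sigma\bs1^\mt/\sqrt k\\ \sigma\bs 1/\sqrt k&\bs I_k\end{pmatrix}.
\]
We call the first index the hub and the others the leaves. The eigenvalues of $\bs G_k$ lie in $[1-\sigma,1+\sigma]$, and the first row of its inverse is $(1,-\sigma\bs 1^\mt/\sqrt k)/(1-\sigma^2)$. Let the $N\times N$ matrix $\bs G$ be the direct sum of $n=\lfloor K/(k+1)\rfloor$ copies of $\bs G_k$ and an identity. Then $\bs\Phi=\bs G^{1/2}\otimes\bs I_d$ satisfies the J-RIP with constant $\sigma$.

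Take $\bs x_i=r\bs v_i$ with unit vectors $\bs v_i$ for $i\le K$, and $\bs x_i=0$ otherwise. By optimality, $\bs\Phi^\mt\bs\Phi(\hat{\bs x}-\bs x)$ equals $\bs\Phi^\mt\bs w$ minus a subgradient of the penalty, so the error stays bounded as $r\to\infty$. Hence the $i$th block of the subgradient tends to $\Lambda\bs v_i$, uniformly in the directions, where $\Lambda=\lambda$ for (JS) and $\Lambda=3\lambda/2$ for (RJS). For $\bs w=0$, the error at a hub therefore tends to
\begin{equation}\label{eq:hub}
\frac{\Lambda}{1-\sigma^2}\Bigl(\frac{\sigma}{\sqrt k}\sum_{\text{leaves }l}\bs v_l-\bs v_{\rm hub}\Bigr).
\end{equation}
We choose $r$ so large that the error is within $\lambda$ of its limit.

\subsection{A Fixed Signal}
Let $k=K-1$, $\bs w=0$, and let all $\bs v_i$ be equal. The error at the hub is at least $(\sigma\sqrt{K-1}-2)\lambda$. Thus the factor $\sqrt K$ cannot be removed for all signals. For the LASSO, this effect was noted in \cite{ZH}.

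\subsection{A Fixed Noise Vector}
Let $k=K-1$, with random phases or signs. Choose $\bs w$ so that $\bs\Phi^\mt\bs w$ equals one fixed vector of norm $\lambda/2$ on every leaf and vanishes elsewhere. This adds to \eqref{eq:hub} a fixed vector of norm at least $\sigma\lambda\sqrt{K-1}/2$. Since \eqref{eq:hub} has a symmetric distribution, the error at the hub is at least $(\sigma\sqrt{K-1}/2-1)\lambda$ with probability at least $1/2$. Thus a bound on $\|\bs\Phi^\mt\bs w\|_{\infty,1}$ cannot replace the random noise model.

\subsection{The Logarithmic Factor}
Let $K\ge9$, $k=\lfloor\frac12\log_3K\rfloor$ and $\bs w=0$. Let the $\bs v_i$ be independent and uniform, either on $\{\pm\bs m\}$ or on a common unit circle about the origin that passes through $\bs m$. Each satisfies $\langle\bs v_i,\bs m\rangle\ge1/2$ with probability at least $1/3$. So this holds for all leaves of some hub with probability at least $1-\exp(-n/\sqrt K)$, which tends to one. The error at that hub is at least $(\sigma\sqrt k/2-2)\lambda$. For fixed $\sigma$ and $\varepsilon$, Theorem \ref{thm:sign}(b) is therefore tight up to a constant, and \eqref{eq:sup} is tight up to a factor of order $\sqrt{\log\log K}$.

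\subsection{The Range of the Isometry Constant}
This example is in the spirit of \cite{CZ}. Let $K=1$ and $\bs\Phi=\sqrt{3/2}\,[\frac13\bs1,\bs I_3]\otimes\bs I_d$, for which $\sigma_2=1/\sqrt2$. Moving the first block of a vector, in equal thirds, to the other three blocks does not increase the objective of (JS). Hence some solution has $\hat{\bs x}_1=0$, whatever the size and phase of $\bs x_1$. Theorem \ref{thm:main} thus does not extend to $\sigma_{2K}=1/\sqrt2$.

\section{Conclusion}\label{sec:con}
We showed that the J-RIP alone gives entrywise performance bounds for joint sparse recovery when the phases and the noise are random. The gain over the earlier bound is a factor $\sqrt K$, up to logarithms, and it carries over to target detection and mismatch estimation. Two questions remain for future work. We do not know whether the factor $\sqrt{\log L}$ in \eqref{eq:sup} is needed, or whether (JS) itself attains the bound of Theorem \ref{thm:sign}(b) for random signs.

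\appendix
We first prove two deterministic lemmas that hold for both methods. We then prove five lemmas about the random models, and finally the theorems.

For (JS) put $\rho(a)=\lambda a$ and $\Lambda=\lambda$. For (RJS) put $\Lambda=3\lambda/2$. Let $\eta$ be the proximal operator of $\rho(\|\cdot\|_2)$ on $\real^d$, and let $\Pi=\mathrm{id}-\eta$. Both maps are odd and $1$-Lipschitz, and
\[
\|\Pi(\bs v)\|_2\le\Lambda,\qquad\|\eta(\bs v)\|_2\le(\|\bs v\|_2-\lambda)_+ .
\]
The hypotheses of each theorem imply
\begin{equation}\label{eq:cond}
\frac{\sigma P}{\sqrt{1-\sigma^2}}<1-\theta,\qquad\text{where }P=\Lambda/\lambda+\theta .
\end{equation}
In particular $\sigma<1-\theta$ and $\sigma<1/\sqrt2$. So $\gamma=1/(1-\sigma)$ satisfies $2\gamma<7$, $\sqrt2\gamma<5$ and $2\gamma\sigma<5$.

Let $\bs E=\bs\Phi^\mt\bs\Phi-\bs I$. Its principal submatrices on at most $2K$ blocks have norm at most $\sigma$. Let $\cT$ be the deterministic set of the $K$ largest blocks of the signal, and let
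\[
\cC=\{\bs e:\|\bs\Phi^\mt\bs e\|_{[K]}\le\theta\lambda\},
\]
which is closed, convex and symmetric. For $\bs e\in\cC$ and convex $\Lambda$-Lipschitz functions $\psi_i$, consider
\begin{equation}\label{eq:aux}
\min_{\bs h}\ \tfrac12\|\bs\Phi\bs h-\bs e\|_2^2+\sum_{i\in\cT}\psi_i(\bs h_i)+\sum_{j\notin\cT}\rho(\|\bs h_j\|_2).
\end{equation}
On $\cA$, our estimators are of this form, with $\bs h=\hat{\bs x}-\bs x_\cT$, $\bs e=\bs w+\bs\Phi\bs x_{\cT^c}$ and $\psi_i=\rho(\|\bs x_i+\cdot\|_2)$. In terms of $\bs z=\bs\Phi^\mt\bs e-\bs E\bs h$, the optimality conditions of \eqref{eq:aux} are
\begin{equation}\label{eq:kkt}
\bs z_i-\bs h_i\in\partial\psi_i(\bs h_i)\quad(i\in\cT),\qquad \bs h_j=\eta(\bs z_j)\quad(j\notin\cT).
\end{equation}
The first lemma counts false detections by means of restricted eigenvalues, an idea from \cite{ZH}. Sparsity-restricted problems like the one in its proof are studied in \cite{RZ}.

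\begin{lemma}[Few false targets]\label{lem:sparse}
Problem \eqref{eq:aux} has a unique solution $\bs h$. It is supported on $\cS=\cT\cup\{j:\|\bs z_j\|_2\ge\lambda\}$, we have $|\cS|\le2K-1$, and $\|\bs h\|_2\le\gamma(\Lambda+\sqrt2\theta\lambda)\sqrt K$.
\end{lemma}
\noindent\textbf{Proof:} We first rule out the following situation: $\cJ\subset\cT^c$ has $K$ elements, $\bs h$ is supported on $\cT\cup\cJ$ and satisfies \eqref{eq:kkt} there, and $\|\bs z_j\|_2\ge\lambda$ for all $j\in\cJ$.

In that situation $\|\bs z_j\|_2\ge\lambda+\|\bs h_j\|_2$ on $\cJ$, and $\|\bs z_i-\bs h_i\|_2\le\Lambda$ on $\cT$. Put $a=\|\bs h_\cT\|_2/(\lambda\sqrt K)$ and $b=\|\bs h_\cJ\|_2/(\lambda\sqrt K)$. We bound $\bs E\bs h=\bs\Phi^\mt\bs e-\bs z$ from below on $\cT$ and on $\cJ$, and from above by the J-RIP. This gives
\[
(a-P)_+^2+\bigl(\sqrt{1+b^2}-\theta\bigr)^2\le\sigma^2(a^2+b^2).
\]
Since $\sqrt{1+b^2}\le1+b^2/2$, the second term is at least $(1-\theta)^2+(1-\theta)b^2$. Using $1-\theta\ge\sigma^2$ and maximizing over $a$, we get
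\[
(1-\theta)^2\le\sigma^2a^2-(a-P)_+^2\le\frac{\sigma^2P^2}{1-\sigma^2},
\]
which contradicts \eqref{eq:cond}.

Now let $\bs h$ minimize \eqref{eq:aux} among vectors with at most $K$ nonzero blocks outside $\cT$. It exists because the objective is strongly convex on each of the finitely many subspaces involved. Having exactly $K$ such blocks is the excluded situation, so $\bs h$ has fewer. Any single block can then be varied freely. Hence \eqref{eq:kkt} holds for all blocks, and $\bs h$ is a global minimizer supported on $\cS$. If $|\cS\setminus\cT|\ge K$, a $K$-element subset of $\cS\setminus\cT$ containing the support of $\bs h_{\cT^c}$ again gives the excluded situation. Thus $|\cS|\le2K-1$.

Any other minimizer $\bs h'$ has $\bs\Phi\bs h'=\bs\Phi\bs h$ by strict convexity of the loss, so it has the same subgradient $\bs z-\bs h$. Outside $\cS$ the blocks of this subgradient have norm less than $\lambda$, which forces $\bs h'_j=0$. The J-RIP on $\cS$ then gives $\bs h'=\bs h$. Finally,
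\[
\|\bs h\|_2\le\Lambda\sqrt K+\|\bs z_\cS\|_2\le\Lambda\sqrt K+\theta\lambda\sqrt{2K}+\sigma\|\bs h\|_2.\quad\square
\]

Define $\bs u$ by $\bs u_i=\bs z_i$ on $\cT$ and $\bs u_j=\bs h_j=\eta(\bs z_j)$ off $\cT$. It is uniformly bounded and supported on $\cS$. When $\psi_i=\rho(\|\bs x_i+\cdot\|_2)$, we write $\bs h(\bs x,\bs e)$ and $\bs u(\bs x,\bs e)$. These depend on $\bs x$ only through $\bs x_\cT$. Condition \eqref{eq:kkt} becomes
\begin{equation}\label{eq:hu}
\bs h_i=\eta(\bs x_i+\bs u_i)-\bs x_i=\bs u_i-\Pi(\bs x_i+\bs u_i),\qquad i\in\cT .
\end{equation}
By uniqueness, $\bs u(-\bs x,-\bs e)=-\bs u(\bs x,\bs e)$.

\begin{lemma}[Stability]\label{lem:stab}
Let $\bs e,\bs e'\in\cC$, $\bs u=\bs u(\bs x,\bs e)$ and $\bs u'=\bs u(\bs x',\bs e')$, and define $\bs h,\bs h'$ likewise.

(a) We have $\|\bs u'-\bs u\|_2\le5\|\bs e'-\bs e\|_2+\gamma\sigma\|\bs x'-\bs x\|_2$.

(b) If $\bs e'=\bs e$ and $\bs x'$ lies in a small enough neighborhood of $\bs x$, then $\|\bs u'-\bs u\|_2\le\gamma\sigma D$, where
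\[
D^2=\sum_{i\in\cT}\|\Pi(\bs x_i'+\bs u_i)-\Pi(\bs x_i+\bs u_i)\|_2^2 .
\]

(c) If $\bs e'=\bs e$ and $\bs x'$ differs from $\bs x$ in at most $k$ blocks, then $\|\bs h'-\bs h\|_2\le2\gamma\Lambda\sqrt k$ and $\|\bs u'-\bs u\|_2\le2\gamma\sigma\Lambda\sqrt k$.
\end{lemma}
\noindent\textbf{Proof:} Consider a family of problems \eqref{eq:aux} whose objective is jointly continuous in $\bs h$ and a parameter. The solutions are unique and uniformly bounded, so $\bs h$ and $\bs z$ are continuous in the parameter. Hence $\cS'\subset\cS$ for all parameter values, marked by a prime, close enough to a given one. For such values,
\begin{equation}\label{eq:loc}
\|\bs u'-\bs u\|_2\le\|(\bs z'-\bs z)_\cS\|_2\le\sqrt2\|\bs e'-\bs e\|_2+\sigma\|\bs h'-\bs h\|_2 .
\end{equation}

First take $(\bs x,\bs e)$ as the parameter. For $i\in\cT$, \eqref{eq:hu} gives
\[
\bs h_i'-\bs h_i=[\eta(\bs x_i'+\bs u_i')-\eta(\bs x_i'+\bs u_i)]+[\Pi(\bs x_i+\bs u_i)-\Pi(\bs x_i'+\bs u_i)].
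\]
So $\|\bs h'-\bs h\|_2\le\|\bs u'-\bs u\|_2+D$, and \eqref{eq:loc} yields $\|\bs u'-\bs u\|_2\le\sqrt2\gamma\|\bs e'-\bs e\|_2+\gamma\sigma D$ locally. This proves (b). It also proves (a) locally, since $D\le\|\bs x'-\bs x\|_2$. A Lipschitz bound that holds locally at every point of a segment holds between its endpoints, and $\cC$ is convex, so (a) follows.

For (c), take $\psi_i=(1-\mu)\rho(\|\bs x_i+\cdot\|_2)+\mu\rho(\|\bs x_i'+\cdot\|_2)$ with $\mu\in[0,1]$. Call the objective $F_\mu$ and the solution $\bs h^\mu$. The function $F_\mu-F_{\mu'}$ is $2\Lambda\sqrt k|\mu-\mu'|$-Lipschitz. For $\mu'$ near $\mu$, both solutions are supported on one set $\cS$, on which both objectives are $(1-\sigma)$-strongly convex. Therefore
\[
(1-\sigma)\|\bs h^{\mu'}-\bs h^\mu\|_2^2\le(F_\mu-F_{\mu'})(\bs h^{\mu'})-(F_\mu-F_{\mu'})(\bs h^\mu)\le2\Lambda\sqrt k|\mu-\mu'|\,\|\bs h^{\mu'}-\bs h^\mu\|_2 .
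\]
Together with \eqref{eq:loc}, this gives local Lipschitz bounds in $\mu$ for $\bs h$ and $\bs u$. Passing to the endpoints proves (c). $\square$

We use the following standard facts \cite[Ch.~2--6]{BLM}, where $\Ent Z=\Ex Z\log Z-\Ex Z\log\Ex Z$.
\begin{itemize}
\item \emph{Tensorization.} The variance of a function of independent variables is at most the sum of its expected conditional variances in each variable. The same holds for the entropy of a nonnegative function.
\item \emph{Gaussian inequalities.} If $\bs g$ is standard Gaussian and $F$ is $\ell$-Lipschitz, then $\Var F\le\Ex\|\nabla F\|_2^2$, $\Ent F^2\le2\Ex\|\nabla F\|_2^2$ and $\Pb(F>\Ex F+\ell\sqrt{2a})\le\mathrm e^{-a}$. For $n$ such functions, $\Ex\max_kF_k\le\max_k\Ex F_k+\ell\sqrt{2\log n}$.
\item \emph{Inequalities for signs.} Let $F$ be a function of $K$ uniform signs, and let $F^i$ be its value with the $i$th sign flipped. Then $\Var F\le\frac14\sum_i\Ex(F-F^i)^2$ and $\Ent F^2\le\sum_i\Ex(F-F^i)_+^2$. If $|F-F^i|\le1$ always, then each of $F-\Ex F$ and $\Ex F-F$ is at least $a\ge0$ with probability at most $\mathrm e^{-2a^2/K}$.
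\end{itemize}

The next lemma treats the tail of the signal as noise. Its grouping argument follows \cite{KW}.

\begin{lemma}[Effective noise]\label{lem:noise}
In both theorems, $\bs e=\bs w+\bs\Phi\bs x_{\cT^c}$ is symmetric and independent of $\bs x_\cT$. It can be realized as an $\omega$-Lipschitz function of a standard Gaussian vector $\bs g$, with $\omega=\nu+4\tau$. Also, \eqref{eq:tune} implies $\Pb(\cA)\ge1-\varepsilon$.
\end{lemma}
\noindent\textbf{Proof:} Symmetry and independence are immediate, and $\bs w$ is a linear image of a standard Gaussian vector under a map of norm at most $\nu$. The tail is nonzero only for random phases. For $j\notin\cT$ write $t_j=\mathcal N(g_j)$, where $\mathcal N$ is the standard normal distribution function. The unit direction of $\bs x_j$ is then $\sqrt{2\pi}$-Lipschitz in $g_j$.

Let $\bs R$ multiply block $j$ by $r_j$ for $j\notin\cT$, and by zero otherwise. Split $\cT^c$ into groups $\cT_1,\cT_2,\dots$ of size $K$, the last possibly smaller, in order of decreasing radius. The largest squared radius in a group is at most the mean squared radius in the previous group. Hence
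\[
\|\bs\Phi\bs R\|^2\le(1+\sigma)\sum_l\max_{j\in\cT_l}r_j^2\le2\bigl(\|\bs x_{\cT^c}\|_{\infty,1}^2+\|\bs x_{\cT^c}\|_2^2/K\bigr)\le2\tau^2 .
\]
Since $\sqrt{4\pi}<4$, the Lipschitz claim follows.

For $|\cJ|=K$, the variable $\|(\bs\Phi^\mt\bs w)_\cJ\|_2/\sqrt K$ has mean at most $\sqrt8\nu$ and is $\nu\sqrt{2/K}$-Lipschitz. There are at most $(\mathrm eN/K)^K$ such sets, so $\Ex\|\bs\Phi^\mt\bs w\|_{[K]}\le5\nu\sqrt{\log(\mathrm eN/K)}$. The tail blocks are independent and centered, so $\Ex\|\bs\Phi\bs x_{\cT^c}\|_2^2\le2K\tau^2$, and hence $\Ex\|\bs\Phi^\mt\bs\Phi\bs x_{\cT^c}\|_{[K]}\le2\tau$. Finally, $\|\bs\Phi^\mt\bs e\|_{[K]}$ is $\omega\sqrt{2/K}$-Lipschitz in $\bs g$, and Gaussian concentration gives the last claim. $\square$

Let $\tilde{\bs e}$ be the Euclidean projection of $\bs e$ onto $\cC$. It is symmetric, it is $\omega$-Lipschitz in $\bs g$, and it equals $\bs e$ on $\cA$. From now on,
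\[
\bs u=\bs u(\bs x,\tilde{\bs e}),\qquad U=\|\bs u\|_{\infty,1},
\]
and $f$ denotes any scalar coordinate of $\bs u$. Since $\bs u$ is odd, $\Ex f=0$. By Lemma \ref{lem:stab}(a), $f$ is $5\omega$-Lipschitz in $\bs g$. By \eqref{eq:hu}, on $\cA$ every block satisfies
\begin{equation}\label{eq:reduce}
\|\hat{\bs x}_i-\bs x_i\|_2\le\Lambda+\tau+\|\bs u_i\|_2 .
\end{equation}
The next lemma is the moment argument of \cite{AS}. We keep track of the event $f\ne0$, which is what removes the dependence on $N$.

\begin{lemma}[Moments of a sparse vector]\label{lem:mom}
Let $V\ge0$ be a bounded random variable. Suppose that every coordinate $f$ satisfies
\[
\Ex f^2\le\Ex[V1_{f\ne0}],\qquad\Ent|f|^p\le\tfrac{p^2}2\Ex[|f|^{p-2}V]\quad\text{for all }p>2 .
\]
Then $\|U\|_{L^q}^2\le4\mathrm e^2q\|V\|_{L^{q/2}}$ for every $q\ge\log(8K)$.
\end{lemma}
\noindent\textbf{Proof:} Note that $q>2$. Let $f$ be a coordinate that is not almost surely zero, and put $W=V1_{f\ne0}$. For $2<p\le q$, differentiation and H\"older's inequality give
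\[
\frac{d}{dp}\|f\|_{L^p}^2=\frac2{p^2}\|f\|_{L^p}^{2-p}\Ent|f|^p\le\|W\|_{L^{p/2}}\le\|W\|_{L^{q/2}} .
\]
Also $\|f\|_{L^2}^2\le\|W\|_{L^{q/2}}$. Integrating, we obtain $\Ex|f|^q\le q^{q/2}\Ex[V^{q/2}1_{f\ne0}]$. At most $8K$ coordinates are nonzero at a time, and $U\le2\max|f|$. Summing over the coordinates gives $\Ex U^q\le8K\,2^qq^{q/2}\Ex V^{q/2}$, and $(8K)^{1/q}\le\mathrm e$. $\square$

\begin{lemma}[Weighted inequalities on an interval]\label{lem:int}
Let $F$ be Lipschitz on $[0,1]$, and let $\delta(t)=\min(t,1-t)$. Under the uniform distribution,
\[
\Var F\le4\int_0^1\delta^2(F')^2,\qquad\Ent F^2\le4\int_0^1\delta^2\log(1/\delta)(F')^2 .
\]
\end{lemma}
\noindent\textbf{Proof:} Both are classical. The first is Hardy's inequality. With $G=F-F(1/2)$ we have $\int_0^{1/2}G^2=-2\int_0^{1/2}tGG'$, so $\int_0^{1/2}G^2\le4\int_0^{1/2}t^2(G')^2$. The other half of the interval is symmetric.

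For the second, the Gaussian entropy inequality for $F\circ\mathcal N$ gives $\Ent F^2\le2\int I^2(F')^2$, where $I=\mathcal N'\circ\mathcal N^{-1}$. Choose $a$ with $\Pb(g>a)=\delta(t)$ for a standard normal $g$. Then $I(t)=\delta\mu$ with $\mu=\Ex[g\mid g>a]$. By Jensen's inequality, $\mathrm e^{\mu^2}\le\Ex[\mathrm e^{\mu g}\mid g>a]\le\mathrm e^{\mu^2/2}/\delta$. Hence $I^2\le2\delta^2\log(1/\delta)$. $\square$

Lemma \ref{lem:stab} does not bound the derivatives of $f$ in the phases by $O(\lambda)$. The reason is that $\Pi(\bs x_i+\bs u_i)$ turns quickly when $\bs u_i$ nearly cancels a large $\bs x_i$. Once the other variables are fixed, however, this can happen only near one point of the $i$th circle. We cut the circle at that point, so that the weights of Lemma \ref{lem:int} vanish there.

\begin{lemma}[Cutting the circle]\label{lem:cut}
Consider (JS) with random phases. For each $i\in\cT$ there is a random point $t_i^*\in\real/\mathbb Z$, not depending on $t_i$, with the following property. If $\delta_i$ is the distance from $t_i$ to $t_i^*$ in $\real/\mathbb Z$ and $\partial_i=\partial/\partial t_i$, then almost surely
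\[
\sum_{i\in\cT}\delta_i^2(\partial_if)^2\le C\sigma^2\lambda^2,\qquad
\sum_{i\in\cT}\delta_i^2\log(1/\delta_i)(\partial_if)^2\le C\sigma^2\lambda^2\log(2+U/\lambda).
\]
\end{lemma}
\noindent\textbf{Proof:} By Lemma \ref{lem:stab}(a), $f$ is Lipschitz in the phases and $\bs g$, so it is differentiable almost everywhere. For (JS), $\Pi$ is the projection onto the ball of radius $\lambda$, and its local Lipschitz constant at $\bs v$ is $\lambda/\max(\lambda,\|\bs v\|_2)$. Put
\[
\kappa_i=\frac{2\pi r_i\lambda}{\max(\lambda,\|\bs x_i+\bs u_i\|_2)} .
\]
Lemma \ref{lem:stab}(b) gives $|\sum_ic_i\partial_if|\le\gamma\sigma(\sum_ic_i^2\kappa_i^2)^{1/2}$ for all real $c_i$. By duality,
\begin{equation}\label{eq:dual}
\partial_if=\kappa_i\alpha_i\quad\text{with}\quad\sum_i\alpha_i^2\le\gamma^2\sigma^2 .
\end{equation}

Fix $i$, and let $\bs u^0$ be the value of $\bs u$ when $t_i$ is replaced by $0$. Lemma \ref{lem:stab}(c) gives $\|\bs u_i-\bs u_i^0\|_2\le5\lambda$. Let $t_i^*$ be the smallest minimizer in $[0,1)$ of $t\mapsto\|\bs x_i(t)+\bs u_i^0\|_2$. It does not depend on $t_i$. The chord from $\bs x_i(t_i)$ to $\bs x_i(t_i^*)$ has length $2r_i\sin\pi\delta_i\ge4r_i\delta_i$, so
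\[
4r_i\delta_i\le\|\bs x_i(t_i)-\bs x_i(t_i^*)\|_2\le2\|\bs x_i(t_i)+\bs u_i^0\|_2\le12\max(\lambda,\|\bs x_i+\bs u_i\|_2).
\]
Hence $\delta_i\kappa_i\le6\pi\lambda$, and the first claim follows from \eqref{eq:dual}.

Let $m=2+U/\lambda$. Since $r_i\le\|\bs x_i+\bs u_i\|_2+U$, we also have $\kappa_i\le2\pi(\lambda+U)\le6\pi\lambda m$. We claim that
\[
\delta_i^2\log(1/\delta_i)\kappa_i^2\le(6\pi\lambda)^2\log m .
\]
For $\delta_i\ge1/m$ this follows from $\delta_i\kappa_i\le6\pi\lambda$. For $\delta_i<1/m$ it follows from $\kappa_i\le6\pi\lambda m$, because $\delta^2\log(1/\delta)$ increases on $(0,1/2]$. Now \eqref{eq:dual} gives the second claim. $\square$

For signs we bound the effect of all single flips together. The second-order remainders turn out to be controlled by the same quantity that we want to estimate.

\begin{lemma}[Influence of the signs]\label{lem:flip}
Under the hypotheses of Theorem \ref{thm:sign}(b), $\sum_{i\in\cT}(f-f^i)^2\le(70\sigma\lambda)^2$ for all values of the signs and of $\bs g$.
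\end{lemma}
\noindent\textbf{Proof:} We need two preliminary estimates. First, the principal submatrices of $\bs E$ on at most $3K$ blocks have norm at most $2\sigma$. To see this, write $\bs v=\bs v^1+\bs v^2+\bs v^3$ with disjoint $K$ joint-sparse parts, and let $q(\bs v)=\langle\bs E\bs v,\bs v\rangle$. Then
\[
|q(\bs v)|=\Bigl|\sum_{k<l}\bigl[\tfrac34q(\bs v^k+\bs v^l)-\tfrac14q(\bs v^k-\bs v^l)\bigr]\Bigr|\le2\sigma\|\bs v\|_2^2 .
\]

Second, the map $\eta$ in \eqref{eq:prox} is continuously differentiable, and its Jacobian $\eta'$ satisfies
\begin{equation}\label{eq:taylor}
\|\eta(\bs v+\bs b)-\eta(\bs v)-\eta'(\bs v)\bs b\|_2\le\|\bs b\|_2^2/(2\lambda).
\end{equation}
Indeed, let $\bs v=t\bs m$ with $\|\bs m\|_2=1$, and let $c\bs m+\bs n$ be a unit vector with $\bs n\perp\bs m$. For $t\notin\{0,\lambda,2\lambda\}$, the second derivative of $\eta$ in this direction is
\[
\phi''(t)c^2\bs m+(\phi(t)/t)'\,[(1-c^2)\bs m+2c\bs n].
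\]
From \eqref{eq:prox}, $0\le\phi''\le1/\lambda$ and $0\le(\phi/t)'\le1/(2\lambda)$. So the squared norm of this vector is at most $\lambda^{-2}[(c^2+\frac12(1-c^2))^2+c^2(1-c^2)]\le\lambda^{-2}$, and \eqref{eq:taylor} follows.

Now fix the signs and $\tilde{\bs e}$, and mark by a superscript $i$ the quantities obtained by flipping the $i$th sign. Put
\[
\bs a^i=\bs h^i-\bs h,\qquad\bs b^i=\bs z^i-\bs z=-\bs E\bs a^i,\qquad Q^2=\max_{1\le j\le N}\sum_{i\in\cT}\|\bs b_j^i\|_2^2 .
\]
Since $\|\bs u_j^i-\bs u_j\|_2\le\|\bs b_j^i\|_2$, it is enough to prove $Q\le70\sigma\lambda$. The vector $\bs a^i$ is supported on $\cW_i=\cS\cup\cS^i$, which has at most $3K$ elements. Lemma \ref{lem:stab}(c) gives $\|\bs a^i\|_2\le4\lambda$, so $\|\bs b^i_{\cW_i}\|_2\le8\sigma\lambda$.

Let $\bs J$ be block diagonal with blocks $\eta'(\bs x_j+\bs z_j)$. It has norm at most one and vanishes off $\cS$. Let $\bs c^i$ be supported on block $i$, where it equals $\Pi(\bs x_i+\bs z_i^i)-\Pi(-\bs x_i+\bs z_i^i)$, so that $\|\bs c^i\|_2\le3\lambda$. By \eqref{eq:kkt} and \eqref{eq:hu},
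\[
\bs a_j^i=\eta(\bs x_j+\bs z_j+\bs b_j^i)-\eta(\bs x_j+\bs z_j)+\bs c_j^i\qquad\text{for all }j .
\]
Hence $\bs a^i=\bs J\bs b^i+\bs c^i+\bs\zeta^i$, where $\bs\zeta^i$ is supported on $\cW_i$, and by \eqref{eq:taylor},
\[
\|\bs\zeta_j^i\|_2\le H_{ji}:=1_{j\in\cW_i}\|\bs b_j^i\|_2^2/(2\lambda).
\]
The nonnegative matrix $(H_{ji})$ has row sums at most $Q^2/(2\lambda)$ and column sums at most $32\sigma^2\lambda$. By the Schur test, its norm is at most $4\sigma Q$.

Take any unit vector $(\alpha_i)_{i\in\cT}$, put $\bs b=\sum_i\alpha_i\bs b^i$, and define $\bs c$ and $\bs\zeta$ likewise. Then $\bs b=-\bs E(\bs J\bs b+\bs c+\bs\zeta)$, with
\[
\|\bs c\|_2\le3\lambda,\qquad\|\bs\zeta\|_2\le4\sigma Q,\qquad\|\bs\zeta\|_{2,1}\le32\sigma^2\lambda\sqrt K .
\]
Fix $j$ and let $\cW=\cS\cup\{j\}$, so that $|\cW|\le2K$. Sort the blocks of $\bs\zeta$ outside $\cW$ by decreasing norm into groups $\cJ_1,\cJ_2,\dots$ of size $K$, the last possibly smaller. For $l\ge2$ we have $\|\bs\zeta_{\cJ_l}\|_2\le\|\bs\zeta_{\cJ_{l-1}}\|_{2,1}/\sqrt K$. The first preliminary estimate, applied to $\bs\zeta_{\cW\cup\cJ_1}$ and to each later group, gives
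\[
\|(\bs E\bs\zeta)_\cW\|_2\le2\sigma\bigl(\|\bs\zeta\|_2+\|\bs\zeta\|_{2,1}/\sqrt K\bigr)\le8\sigma^2Q+64\sigma^3\lambda .
\]
The vectors $\bs J\bs b$ and $\bs c$ are supported on $\cW$, so
\[
\|\bs b_\cW\|_2\le\sigma\|\bs b_\cW\|_2+3\sigma\lambda+8\sigma^2Q+64\sigma^3\lambda .
\]
For $\sigma\le1/5$ this yields $\|\bs b_j\|_2\le7\sigma\lambda+\frac25Q$. As $(\alpha_i)$ was arbitrary, this bounds the spectral norm of the $d\times K$ matrix with columns $\bs b_j^i$. Its Frobenius norm is at most $\sqrt d\le2$ times as large. Maximizing over $j$ gives $Q\le14\sigma\lambda+\frac45Q$, that is, $Q\le70\sigma\lambda$. $\square$

\medskip
\noindent\textbf{Main Proof (Theorem \ref{thm:main}):} Uniqueness and \eqref{eq:l2} follow from Lemma \ref{lem:sparse}, because $\hat{\bs x}-\bs x=\bs h-\bs x_{\cT^c}$ on $\cA$. The claim about \eqref{eq:tune} is in Lemma \ref{lem:noise}. By \eqref{eq:reduce}, it remains to bound $\bs u$.

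We tensorize over $\bs g$ and the phases $t_i$, $i\in\cT$. When all variables other than $t_i$ are fixed, so is $t_i^*$. We can therefore apply Lemma \ref{lem:int} in the variable $t_i-t_i^*\in[0,1]$, and its weight $\delta$ is then $\delta_i$. The gradient of the Lipschitz function $f$ vanishes almost everywhere on $\{f=0\}$. With $\Ex f=0$ and Lemma \ref{lem:cut}, we get
\[
\Ex f^2\le\Ex\Bigl[4\sum_i\delta_i^2(\partial_if)^2+\|\nabla_{\bs g}f\|_2^2\Bigr]\le C(\sigma^2\lambda^2+\omega^2)\,\Pb(f\ne0).
\]
A block has at most four coordinates, so this and \eqref{eq:reduce} prove \eqref{eq:rms}.

For $p>2$ the function $|f|^{p/2}$ is Lipschitz, since $f$ is bounded. The same argument for the entropy gives
\[
\Ent|f|^p\le\frac{p^2}4\Ex\Bigl[|f|^{p-2}\Bigl(4\sum_i\delta_i^2\log(1/\delta_i)(\partial_if)^2+2\|\nabla_{\bs g}f\|_2^2\Bigr)\Bigr].
\]
By Lemma \ref{lem:cut}, the hypotheses of Lemma \ref{lem:mom} hold with $V=C(\omega^2+\sigma^2\lambda^2\log(2+U/\lambda))$. Take $q=L>2$, and use $\log(2+U/\lambda)\le\log L+(2+U/\lambda)/L$. Then
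\[
\|U\|_{L^q}^2\le C\bigl(\omega^2L+\sigma^2\lambda^2L\log L+\sigma\lambda\|U\|_{L^q}\bigr).
\]
Solving this quadratic inequality gives $\|U\|_{L^q}\le C(\omega\sqrt L+\sigma\lambda\sqrt{L\log L})$. By Markov's inequality, $U\le\mathrm e\|U\|_{L^q}$ except with probability $\mathrm e^{-L}\le\varepsilon$. Together with \eqref{eq:reduce}, this proves \eqref{eq:sup}. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sign}:} Here $\tau=0$ and $\omega=\nu$. Uniqueness, the $\ell_2$ bound and the claim about $\Pb(\cA)$ follow from Lemmas \ref{lem:sparse} and \ref{lem:noise}.

For (a), let $\bar f$ be the mean of $f$ over $\bs g$. It is an odd function of the signs, so the set $\{\bar f\le0\}$ has probability at least $1/2$. Let $k$ be the Hamming distance from the sign vector to this set. Lemma \ref{lem:stab}(c) gives $\bar f\le7\sigma\lambda\sqrt k$. Since $\Pb(k=0)\ge1/2$, the lower tail bound for signs gives $\Ex k\le\sqrt{K(\log2)/2}$. The upper tail bound then gives $k\le\sqrt{2KL'}$ except with probability $\mathrm e^{-L'}$. Also $f\le\bar f+5\nu\sqrt{2L'}$ except with probability $\mathrm e^{-L'}$. We apply this to $f$ and $-f$ for each of the at most $4N$ coordinates. The total failure probability is at most $16N\mathrm e^{-L'}=\varepsilon$, and \eqref{eq:reduce} gives the claim.

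For (b), let $Q_0=70\sigma\lambda$. We have $(f-f^i)^2\le(f-f^i)^2(1_{f\ne0}+1_{f^i\ne0})$, and the two terms on the right have the same mean. Tensorization and Lemma \ref{lem:flip} therefore give
\[
\Ex f^2\le(\tfrac12Q_0^2+25\nu^2)\,\Pb(f\ne0).
\]
For $p>2$, convexity gives $(|f|^{p/2}-|f^i|^{p/2})_+\le\frac p2|f|^{p/2-1}|f-f^i|$. Hence
\[
\Ent|f|^p\le\tfrac{p^2}2(\tfrac12Q_0^2+25\nu^2)\,\Ex|f|^{p-2}.
\]
Lemma \ref{lem:mom} applies with the constant $V=\frac12Q_0^2+25\nu^2$ and $q=L$, and it gives $\|U\|_{L^q}\le C(\nu+\sigma\lambda)\sqrt L$. Markov's inequality and \eqref{eq:reduce} finish the proof. $\square$

\end{document}
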